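# Sharp Conditions for the Proximity of Posterior Distributions and the Law of the Sufficient Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract**—A sample size can be declared sufficient once further objects no longer move the posterior distribution. For linear regression with bounded data, Kiselev and Grabovoy proved that the increments of the posterior moments vanish if the smallest eigenvalue of the Gram matrix of $k$ objects is $\omega(k^{1/2})$. We weaken this condition to $\omega(k^{1/3})$ and show that the new condition is optimal. For the Kullback–Leibler divergence and the s-score, the optimal condition is shown to be $\omega(k^{1/2})$. If the regression function is correct, the two thresholds fall to $(\log k)^{1/3}$ and $(\log k)^{1/2}$, even for sequentially chosen features. For i.i.d. data we remove both boundedness and the eigenvalue condition, and find necessary and sufficient conditions for a KL-sufficient sample size to exist. We also obtain the exact asymptotics and limit distributions of that size.

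Keywords and phrases: *Sufficient sample size, Bayesian linear regression, Kullback–Leibler divergence, Sharp threshold, Last exit time*

## 1. INTRODUCTION

Collecting labelled objects is costly, so training a predictive model calls for a rule that says when there are enough of them. One such rule compares the posterior distributions of the parameters before and after an object is added. This paper determines when the rule gives a finite answer in linear regression, and how large the answer is.

Classical Bayesian methods choose the sample size through posterior precision or expected utility [1, 2]. A comparison of methods for generalized linear models is given in [3]. The divergence between posteriors on subsamples that differ by one object was used for logistic regression in [4].

The closest work is that of Kiselev and Grabovoy [5]; see also [6]. They define sufficiency through the Kullback–Leibler divergence and through the s-score of [7]. Their main result [5, Theorem 4] says that for bounded data the condition $\lambda_{\min}(\mathbf X_k^\top\mathbf X_k)=\omega(\sqrt k)$ makes the increments of the posterior mean and covariance tend to zero. It does not address necessity or the magnitude of the sufficient size.

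The same divergence is a standard measure of the influence of an observation [8, 9]. Recently Kariya [10] described its expectation, which is of order $1/k$, in realizable models, including singular ones. Sufficiency, however, requires the divergence to be small at all later times, and the expectation does not decide this.

For a correct regression function and bounded sequentially chosen features, the consistency theorem of Lai and Wei [11] gives vanishing increments of the estimate when the smallest eigenvalue is $\omega(\log k)$. Last exit times were studied in [12] for i.i.d. sequences and in [13] for estimation errors.

Theorems 1 and 2 below replace the conditions coming from [5] and [11] by optimal ones. Theorem 3 characterizes all i.i.d. distributions for which the Kullback–Leibler rule works. Theorem 4 gives the law of the resulting sample size.

## 2. PROBLEM STATEMENT

Consider objects $(\mathbf x_i,y_i)\in\mathbb R^n\times\mathbb R$, $i\geqslant1$. The first $k$ of them form the matrix $\mathbf X_k$ and the vector $\mathbf y_k$. As in [5], inference uses the prior $\mathcal N(\mathbf 0,\alpha^{-1}\mathbf I)$ and the likelihood $\mathcal N(y\,|\,\mathbf w^\top\mathbf x,\sigma^2)$. The data need not follow this model. With $a=\alpha\sigma^2$, the posterior is $p_k=\mathcal N(\mathbf m_k,\boldsymbol\Sigma_k)$, where

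$$\mathbf V_k=a\mathbf I+\mathbf X_k^\top\mathbf X_k,\qquad \mathbf m_k=\mathbf V_k^{-1}\mathbf X_k^\top\mathbf y_k,\qquad \boldsymbol\Sigma_k=\sigma^2\mathbf V_k^{-1}.$$

Put $\lambda_k=\lambda_{\min}(\mathbf X_k^\top\mathbf X_k)$ and $\mu_k=a+\lambda_k$. Vector norms are Euclidean, and $f\asymp g$ means $f=O(g)$ and $g=O(f)$. We study

$$\Delta_k=\|\mathbf m_{k+1}-\mathbf m_k\|,\qquad KL(k)=D_{KL}(p_k\|p_{k+1}),\qquad S(k)=e^{-T(k)/2},$$

where

$$T(k)=(\mathbf m_{k+1}-\mathbf m_k)^\top(\boldsymbol\Sigma_k+\boldsymbol\Sigma_{k+1})^{-1}(\mathbf m_{k+1}-\mathbf m_k).$$

Here $S(k)$ is the s-score of $p_k$ and $p_{k+1}$ [5, 7].

**Definition 1.** *For $G\in\{KL,T\}$ and $\varepsilon>0$, the **least sufficient sample size** is*

$$m_G^*(\varepsilon)=\min\{m\geqslant1:\ G(k)\leqslant\varepsilon\text{ for all }k\geqslant m\},\qquad\min\varnothing=\infty.$$

In the terminology of [5], $m^*_{KL}(\varepsilon)$ is the least KL-sufficient size, and $m_T^*(-2\log(1-\varepsilon))$ is the least S-sufficient size.

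We start from rank-one update formulas of the kind used in influence diagnostics [8]. Denote the leverage and the prediction error of the new object by

$$h_k=\mathbf x_{k+1}^\top\mathbf V_k^{-1}\mathbf x_{k+1},\qquad r_k=y_{k+1}-\mathbf x_{k+1}^\top\mathbf m_k.$$

**Lemma 1.** *For every sequence of objects,*

$$\mathbf m_{k+1}-\mathbf m_k=\frac{r_k\mathbf V_k^{-1}\mathbf x_{k+1}}{1+h_k},\qquad T(k)=\frac{h_kr_k^2}{\sigma^2(1+h_k)(2+h_k)},\tag{1}$$

$$KL(k)=\frac{h_k-\log(1+h_k)}2+\Big(1+\frac{h_k}2\Big)T(k).\tag{2}$$

*Moreover, $\sum_k\|\boldsymbol\Sigma_{k+1}-\boldsymbol\Sigma_k\|_F\leqslant n/\alpha$.*

Thus the covariance increments tend to zero without any assumptions. Also $T(k)\leqslant KL(k)$, so $KL(k)\to0$ implies $S(k)\to1$. All proofs are in Appendix A.

## 3. THE OBJECTS ARE BOUNDED

Throughout this section $\|\mathbf x_i\|\leqslant M$ and $|y_i|\leqslant M$ for a fixed $M>0$.

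### 3.1. Analysis of arbitrary target values

The first theorem has exactly the setting of [5, Theorem 4].

**Theorem 1.** *(a) There is a constant $C$, depending only on $M,\alpha,\sigma$, such that for all $k\geqslant1$*

$$\Delta_k\leqslant C\frac{\sqrt k}{\mu_k^{3/2}},\qquad KL(k)\leqslant C\frac{k}{\mu_k^{2}}.$$

*Hence the increments of both posterior moments vanish if $\lambda_k=\omega(k^{1/3})$. If $\lambda_k=\omega(k^{1/2})$, then $KL(k)\to0$ and $S(k)\to1$.*

*(b) For any $n\geqslant1$, $\beta\in(0,1)$ and $c>0$ there is a bounded sequence of objects with $\lambda_k\sim ck^\beta$ such that, along $k=n(2^l-1)$, $l\to\infty$,*

$$\Delta_k\asymp k^{(1-3\beta)/2},\qquad KL(k)\asymp T(k)\asymp k^{1-2\beta}.$$

The choices $\beta=1/3$ and $\beta=1/2$ show that in neither condition can $\omega(\cdot)$ be replaced by a constant multiple, however large. If $\lambda_k\geqslant ck^\beta$ for large $k$, with $1/2<\beta<1$, then $m_G^*(\varepsilon)=O(\varepsilon^{-1/(2\beta-1)})$, and part (b) attains this order.

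**Remark 1.** Theorems 2 and 3 of [5] assert that vanishing increments of the moments imply $KL(k)\to0$ and $S(k)\to1$. These implications are false, because $\|\boldsymbol\Sigma_k^{-1}\|$ may be unbounded. Indeed, for $1/3<\beta<1/2$ the sequence in (b) has vanishing increments of both moments, while $\limsup KL(k)=\infty$ and $\liminf S(k)=0$. Part (a) shows that the conclusion intended in [5] for linear regression is nevertheless true.

### 3.2. Analysis of a correct regression function

Now let the features be chosen in view of earlier observations. Formally, there are a filtration $(\mathcal F_k)$ and a vector $\mathbf w_0$ such that

$$\mathbf x_{k+1}\text{ and }y_k\text{ are }\mathcal F_k\text{-measurable},\qquad\mathbb E[y_{k+1}|\mathcal F_k]=\mathbf w_0^\top\mathbf x_{k+1}.\tag{3}$$

**Theorem 2.** *(a) For bounded objects satisfying (3), almost surely*

$$\Delta_k=O\Big(\frac1{\mu_k}+\frac{\sqrt{\log k}}{\mu_k^{3/2}}\Big),\qquad KL(k)=O\Big(\frac1{\mu_k}+\frac{\log k}{\mu_k^2}\Big).$$

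*Hence $\lambda_k=\omega((\log k)^{1/3})$ suffices for $\Delta_k\to0$, and $\lambda_k=\omega((\log k)^{1/2})$ suffices for $KL(k)\to0$ and $S(k)\to1$.*

*(b) For any $n\geqslant2$, $\beta\in(0,1)$ and $c>0$ there are bounded objects satisfying (3) such that, almost surely, $\lambda_k\geqslant c(\log k)^\beta$ for large $k$ and*

$$\limsup_{k\to\infty}\frac{\Delta_k}{(\log k)^{(1-3\beta)/2}}>0,\qquad\limsup_{k\to\infty}\frac{T(k)}{(\log k)^{1-2\beta}}>0.$$

Both thresholds are therefore optimal for $n\geqslant2$. Part (a) uses the self-normalized inequality of [14]. The design in (b) adapts the feedback idea of [11, Example 1].

## 4. THE OBJECTS ARE INDEPENDENT AND IDENTICALLY DISTRIBUTED

Let the objects be independent copies of an arbitrary pair $(\mathbf x,y)$, with $\mathbf x$ not almost surely zero. If $\mathbf x$ lies almost surely in a proper linear subspace, the posterior coincides with the prior on the orthogonal complement, and $\Delta_k$, $KL(k)$, $T(k)$ can be computed within the subspace. We may therefore assume that there is no such subspace.

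### 4.1. Existence of a sufficient sample size

Consider the conditions

$$\text{(C1)}\ \ \mathbb E\|\mathbf x\|^2<\infty,\qquad\text{(C2)}\ \ \mathbb E\|\mathbf xy\|<\infty,\qquad\text{(C3)}\ \ \mathbb EQ<\infty.$$

The variable $Q$ is defined under (C1) and (C2) by

$$\mathbf H=\mathbb E\,\mathbf x\mathbf x^\top,\qquad\mathbf w_*=\mathbf H^{-1}\mathbb E\,\mathbf xy,\qquad Q=\frac{\mathbf x^\top\mathbf H^{-1}\mathbf x\,(y-\mathbf x^\top\mathbf w_*)^2}{2\sigma^2}.$$

**Theorem 3.** *The following statements hold almost surely.*

*(a) If (C1)–(C3) hold, then $KL(k)\to0$. Otherwise $\limsup KL(k)=\infty$, and no sample size is KL-sufficient for any $\varepsilon$.*

*(b) Assume (C1). If (C2) holds, then $\Delta_k\to0$. Otherwise $\limsup\Delta_k=\infty$.*

*(c) Assume (C1). If (C2) and (C3) hold, then $S(k)\to1$. Otherwise $\liminf S(k)=0$.*

Part (a) covers every distribution of the data. For example, if the normal linear model is true, a KL-sufficient size exists if and only if $\mathbb E\|\mathbf x\|^2<\infty$.

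### 4.2. Distribution of the sufficient sample size

Let $Q_i$ be the value of $Q$ at the $i$th object, and put

$$\nu(\varepsilon)=\min\{m\geqslant1:\ Q_{k+1}\leqslant\varepsilon k\text{ for all }k\geqslant m\}.$$

This is a last exit time of an i.i.d. sequence, of the type studied in [12]. The next theorem reduces the sufficient sample size to it.

**Theorem 4.** *Assume (C1)–(C3), $\mathbb P(Q>0)>0$, and $\mathbb E\|\mathbf x\|^q<\infty$ for some $q>4$. Let $G\in\{KL,T\}$ and $0<\tau<1/2-2/q$. Then almost surely, for all small enough $\varepsilon$,*

$$\nu(\varepsilon+\varepsilon^{1+\tau})\leqslant m_G^*(\varepsilon)\leqslant\nu(\varepsilon-\varepsilon^{1+\tau}).\tag{4}$$

*As $\varepsilon\to0$, the following limits hold.*

*(a) Almost surely $\varepsilon\,m_G^*(\varepsilon)\to\operatorname{ess\,sup}Q\in(0,\infty]$.*

*(b) If $\mathbb P(Q>s)\sim cs^{-\kappa}$ as $s\to\infty$, with $c>0$ and $\kappa>1$, then for $t>0$*

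$$\mathbb P\big(\varepsilon^{\kappa/(\kappa-1)}m_G^*(\varepsilon)\leqslant t\big)\to\exp\Big(-\frac{c\,t^{1-\kappa}}{\kappa-1}\Big).$$

*(c) Let $\mathbf x\sim\mathcal N(\mathbf 0,\mathbf H)$ and $y\,|\,\mathbf x\sim\mathcal N(\mathbf w_0^\top\mathbf x,\sigma^2)$. Put $b_n=2^{1-n/2}/\Gamma(n/2)$. Then for $t\in\mathbb R$*

$$\mathbb P\Big(\sqrt{2\varepsilon\,m_G^*(\varepsilon)}-\log\frac1\varepsilon-\frac n2\log\log\frac1\varepsilon-\log b_n\leqslant t\Big)\to\exp(-e^{-t}).$$

For bounded i.i.d. data, part (a) gives the exact constant in front of $1/\varepsilon$. It also shows that the least S-sufficient size is then asymptotically half the least KL-sufficient size at the same $\varepsilon$.

In case (c) we have $\mathbb EQ=n/2$, so the averaged equation $\mathbb EQ/k=\varepsilon$ suggests the size $n/(2\varepsilon)$. The true size is asymptotic in probability to $\log^2(1/\varepsilon)/(2\varepsilon)$. Averaging therefore underestimates it by an unbounded factor.

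## 5. CONCLUSION

The eigenvalue condition of [5] has been lowered from $\omega(k^{1/2})$ to the optimal $\omega(k^{1/3})$. Optimal conditions have also been found for both proximity criteria, with arbitrary targets and with a correct regression function. For i.i.d. data, three moment conditions decide whether a KL-sufficient size exists. Under a mild further moment assumption, its asymptotic law is determined by the single variable $Q$. All results concern linear regression with a normal prior and a fixed $\sigma^2$. Models with non-normal posteriors, such as logistic regression, are not covered.

## Appendix A: Proofs of theorems

**Proof (Lemma 1).** Write $\mathbf x=\mathbf x_{k+1}$, $h=h_k$, $r=r_k$ and $\mathbf d=\mathbf m_{k+1}-\mathbf m_k$. From $\mathbf V_{k+1}=\mathbf V_k+\mathbf x\mathbf x^\top$ we get

$$\mathbf V_{k+1}\mathbf d=r\mathbf x,\qquad\mathbf V_{k+1}^{-1}\mathbf x=\frac{\mathbf V_k^{-1}\mathbf x}{1+h}.$$

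This gives the formula for $\mathbf d$. Next, $(\boldsymbol\Sigma_k+\boldsymbol\Sigma_{k+1})\mathbf x=\sigma^2\frac{2+h}{1+h}\mathbf V_k^{-1}\mathbf x$. Hence $(\boldsymbol\Sigma_k+\boldsymbol\Sigma_{k+1})^{-1}\mathbf d=r\mathbf x/(\sigma^2(2+h))$, and (1) follows.

For normal distributions,

$$2KL(k)=\operatorname{tr}(\mathbf V_{k+1}\mathbf V_k^{-1})-n-\log\frac{\det\mathbf V_{k+1}}{\det\mathbf V_k}+\frac{\mathbf d^\top\mathbf V_{k+1}\mathbf d}{\sigma^2}=h-\log(1+h)+\frac{hr^2}{\sigma^2(1+h)},$$

which is (2). Finally, $\boldsymbol\Sigma_k-\boldsymbol\Sigma_{k+1}$ is positive semidefinite, so its Frobenius norm is at most its trace. The traces telescope to at most $\operatorname{tr}\boldsymbol\Sigma_0=n/\alpha$. □

**Proof (Theorem 1).** (a) Let $\mathbf v$ be any vector with $|\mathbf x_{k+1}^\top\mathbf v|\leqslant M$, and put $U_k=\|\mathbf V_k^{1/2}(\mathbf m_k-\mathbf v)\|$. We have $h_k\leqslant M^2/\mu_k$, and the Cauchy–Schwarz inequality gives $|r_k|\leqslant2M+\sqrt{h_k}\,U_k$. Lemma 1 and the bound $h-\log(1+h)\leqslant h^2/2$ yield

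$$\Delta_k\leqslant\frac{M^2}{\mu_k}\Big(2+\frac{U_k}{\sqrt{\mu_k}}\Big),\qquad KL(k)\leqslant\frac{M^4}{4\mu_k^2}+\frac{M^4}{2\sigma^2\mu_k}\Big(2+\frac{U_k}{\sqrt{\mu_k}}\Big)^2.\tag{5}$$

Take $\mathbf v=\mathbf 0$. The eigenvalues of $\mathbf X_k\mathbf V_k^{-1}\mathbf X_k^\top$ lie in $[0,1]$, so

$$U_k^2=\mathbf y_k^\top\mathbf X_k\mathbf V_k^{-1}\mathbf X_k^\top\mathbf y_k\leqslant kM^2.$$

Since also $\mu_k\leqslant(a+M^2)k$, the claim follows from (5).

(b) Let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis and $b=(c\beta n^\beta)^{1/2}$. Arrange the objects in blocks, the $j$th block being $(\delta_j\mathbf e_1,M),\dots,(\delta_j\mathbf e_n,M)$. Take $\delta_j=M$ if $j$ is a power of two, and $\delta_j=\min\{M,bj^{(\beta-1)/2}\}$ otherwise.

For $k=nJ$ the Gram matrix equals $\lambda_k\mathbf I$, where

$$\lambda_k=\sum_{j\leqslant J}\delta_j^2\sim b^2J^\beta/\beta=ck^\beta.$$

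By monotonicity, $\lambda_k\sim ck^\beta$ along all $k$. For $k=nJ$, each coordinate of $\mathbf m_k$ equals $M\sum_{j\leqslant J}\delta_j/\mu_k\asymp k^{(1-\beta)/2}$, which tends to infinity.

If $J=2^l-1$, the next object is $(M\mathbf e_1,M)$. Then

$$h_k=M^2/\mu_k\asymp k^{-\beta},\qquad\|\mathbf V_k^{-1}\mathbf x_{k+1}\|\asymp k^{-\beta},\qquad|r_k|\asymp k^{(1-\beta)/2}.$$

Substitution in (1) and (2) completes the proof. □

**Proof (Theorem 2).** (a) Given $\mathcal F_k$, the noise $y_{k+1}-\mathbf w_0^\top\mathbf x_{k+1}$ is centered and lies in an interval of length $2M$. By Hoeffding's lemma it is conditionally $M$-sub-Gaussian. For such noise and predictable features, [14, Theorem 2] states that for each $\delta\in(0,1)$, with probability at least $1-\delta$, for all $k$,

$$\|\mathbf V_k^{1/2}(\mathbf m_k-\mathbf w_0)\|\leqslant M\sqrt{\log(a^{-n}\det\mathbf V_k)+2\log(1/\delta)}+\sqrt a\,\|\mathbf w_0\|.$$

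As $\det\mathbf V_k\leqslant(a+kM^2)^n$, the left side is almost surely $O(\sqrt{\log k})$. By (3), $|\mathbf w_0^\top\mathbf x_{k+1}|\leqslant M$. It remains to apply (5) with $\mathbf v=\mathbf w_0$.

(b) *The design.* Let the $y_t$ be independent and uniform on $\{-M,M\}$, so that $\mathbf w_0=\mathbf 0$. Put $s=M/2$ and $b=\sqrt{5\beta c}$. For $t\geqslant3$ put $\delta_t=b\,t^{-1/2}(\log t)^{(\beta-1)/2}$. Define

$$A_t=(\mathbf V_t)_{11},\qquad\bar u_t=(\mathbf V_t)_{12}/A_t,\qquad\bar y_t=(\mathbf X_t^\top\mathbf y_t)_1/A_t,$$

$$D_t=(\mathbf V_t)_{22}-A_t\bar u_t^2,\qquad N_t=(\mathbf X_t^\top\mathbf y_t)_2-A_t\bar u_t\bar y_t.$$

Fix a large $t_0\geqslant3$. There are three kinds of times.

- A time $t\geqslant t_0$ that is not a perfect square is *regular*. Then $\mathbf x_t=s\mathbf e_1+(s\bar u_{t-1}+v_t)\mathbf e_2$, where $v_t=-\delta_t\operatorname{sgn}\bar y_{t-1}$ and $\operatorname{sgn}0=1$.
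- A time $t=2^{2^j}$, $j\geqslant1$, is *probing*. Then $\mathbf x_t=M\mathbf e_2$.
- At the remaining times $\mathbf x_t$ runs cyclically through $M\mathbf e_3,\dots,M\mathbf e_n$, or is zero if $n=2$.

The matrix $\mathbf V_t$ consists of a $2\times2$ block and a diagonal part. Inverting the block gives $(\mathbf V_t^{-1})_{22}=1/D_t$ and $(\mathbf m_t)_2=N_t/D_t$. At a regular time, with $\rho_t=A_{t-1}/A_t$, direct substitution gives

$$\bar u_t-\bar u_{t-1}=\frac{sv_t}{A_t},\qquad D_t-D_{t-1}=\rho_t\delta_t^2,\qquad N_t-N_{t-1}=\rho_tv_ty_t+s\rho_t\delta_t|\bar y_{t-1}|.\tag{6}$$

At a probing time $A_t,\bar u_t,\bar y_t$ do not change, $D_t$ increases by $M^2$, and $N_t$ changes by $\pm M^2$. At the remaining times none of the five quantities changes.

*Boundedness and eigenvalues.* At the $j$th regular time, $A_t\geqslant s^2j$ and $\delta_t\leqslant b\,t_0^{-1/4}j^{-1/4}$. Thus $|\bar u_t|\leqslant(b/s)\,t_0^{-1/4}\sum_jj^{-5/4}$ for all $t$. Choose $t_0$ so large that $|\bar u_t|\leqslant1/2$ always and $\delta_t\leqslant M/4$ for $t\geqslant t_0$. Then $\|\mathbf x_t\|\leqslant M$.

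The sequences $A_t$ and $D_t$ are deterministic, and there are $O(\log\log t)$ probing times up to $t$. Hence $A_t\sim s^2t$ and $D_t\sim5c(\log t)^\beta$. The quadratic form of the block is

$$A_t(z_1+\bar u_tz_2)^2+D_tz_2^2\geqslant\tfrac14\min\{A_t,D_t\}(z_1^2+z_2^2),$$

and the other diagonal entries have order $\sqrt t$. Therefore $\lambda_t\geqslant c(\log t)^\beta$ for large $t$.

*Growth of $N_t$.* Put $g_t=(\log t)^{(1+\beta)/2}$. Since $\sum_t\delta_t^2/g_t^2<\infty$, the martingale with increments $\rho_tv_ty_t$ is almost surely $o(g_t)$, by the martingale convergence theorem and Kronecker's lemma. So (6) gives

$$N_t=W_t+o(g_t),\qquad W_t=\sum_{\text{regular }i\leqslant t}s\rho_i\delta_i|\bar y_{i-1}|.$$

The variable $A_t\bar y_t$ is $sM$ times a sum of $(1+o(1))t$ independent signs. Hence both $\mathbb E|\bar y_t|$ and $(\mathbb E\bar y_t^2)^{1/2}$ have order $t^{-1/2}$. It follows that $\mathbb EW_t\asymp g_t$, and Minkowski's inequality gives $\mathbb EW_t^2=O(g_t^2)$. By the Paley–Zygmund inequality, there is $c'>0$ with $\mathbb P(W_t\geqslant c'g_t)\geqslant c'$ for large $t$.

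Let $L$ be the upper limit of $W_k/g_k$ over those $k$ for which $k+1$ is probing. Then $\mathbb P(L\geqslant c')\geqslant c'$. Changing finitely many targets changes $\bar y_i$ by $O(1/i)$ and $W_t$ by $O(1)$, so it does not change $L$. By Kolmogorov's zero–one law, $L\geqslant c'$ almost surely.

Thus there are almost surely infinitely many $k$ with $k+1$ probing and $N_k\geqslant c'g_k/2$. Along them $h_k=M^2/D_k\asymp(\log k)^{-\beta}$. Moreover, $|r_k|\geqslant MN_k/D_k-M$, which is eventually at least a positive multiple of $(\log k)^{(1-\beta)/2}$. The second coordinate of $\mathbf m_{k+1}-\mathbf m_k$ is $Mr_k/(D_k(1+h_k))$. Both claims now follow from (1). □

The necessity parts of Theorem 3 rest on the next lemma. Its case $p=1$ is a form of a theorem of Kesten [15], and the normalization for $p=2$ is that of Klass [16]. We prove both cases together.

**Lemma 2.** *Let $\mathbf z,\mathbf z_1,\mathbf z_2,\dots$ be i.i.d. random vectors, $\mathbf Z_k=\sum_{i\leqslant k}\mathbf z_i$, and $p\in\{1,2\}$. If $p=2$, assume that $\mathbf z$ is integrable and centered. If $\mathbb E\|\mathbf z\|^p=\infty$, then almost surely*

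$$\limsup_{k\to\infty}\frac{\|\mathbf z_{k+1}\|}{k^{1/p}+\|\mathbf Z_k\|}=\infty.$$

**Proof (Lemma 2).** Put $\zeta=\|\mathbf z\|$, $f(u)=\min\{u^p,u^{p-1}\}$ and $\varphi(t)=\mathbb Ef(\zeta/t)$ for $t>0$. The function $\varphi$ is continuous, positive and nonincreasing, and it tends to zero at infinity. Further, $t^{p-1}\varphi(t)$ is nonincreasing, while $t^p\varphi(t)$ is nondecreasing with limit $\mathbb E\zeta^p=\infty$.

The variables $f(\zeta/t)/\varphi(t)$ have mean one and tend to zero pointwise as $t\to\infty$. They are bounded by $\xi=\mathbb 1\{\zeta>0\}/\varphi(\zeta)$. This follows from the monotonicity of $t^p\varphi(t)$ when $\zeta\leqslant t$, and from that of $t^{p-1}\varphi(t)$ when $\zeta>t$. By dominated convergence, we must have $\mathbb E\xi=\infty$.

Fix $\gamma\in(0,1)$ and $K\geqslant1$. For large $k$ choose $c_k$ with $\varphi(c_k)=\gamma/k$; only such $k$ are considered below. Then $c_k\to\infty$ and $\gamma c_k^p/k=c_k^p\varphi(c_k)\to\infty$, so $c_k\geqslant k^{1/p}$ eventually. If $0<\zeta\leqslant Kc_k$, then $\varphi(\zeta)\geqslant\varphi(Kc_k)\geqslant K^{-p}\gamma/k$. Consequently

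$$\pi_k:=\mathbb P(\zeta>Kc_k)\geqslant\mathbb P(\xi>K^pk/\gamma),\qquad\sum_k\pi_k=\infty.$$

Let $E_k=\{\|\mathbf Z_k\|\leqslant c_k\}$. For $p=1$,

$$\mathbb P(E_k^c)\leqslant\mathbb E\min\Big\{1,\sum_{i\leqslant k}\|\mathbf z_i\|/c_k\Big\}\leqslant k\varphi(c_k)=\gamma.$$

For $p=2$, split each summand according to whether its norm exceeds $c_k$, and center both parts. This gives

$$\mathbb E\|\mathbf Z_k\|\leqslant\big(k\,\mathbb E\zeta^2\mathbb 1\{\zeta\leqslant c_k\}\big)^{1/2}+2k\,\mathbb E\zeta\mathbb 1\{\zeta>c_k\}\leqslant(\sqrt\gamma+2\gamma)c_k.$$

In both cases $\mathbb P(E_k^c)\leqslant3\sqrt\gamma$.

The averages $\sum_{k\leqslant m}\pi_k\mathbb 1_{E_k^c}/\sum_{k\leqslant m}\pi_k$ have mean at most $3\sqrt\gamma$. They tend to one on the event $\{\sum_k\pi_k\mathbb 1_{E_k}<\infty\}$, so by Fatou's lemma this event has probability at most $3\sqrt\gamma$. Outside it, Lévy's conditional Borel–Cantelli lemma shows that $E_k\cap\{\|\mathbf z_{k+1}\|>Kc_k\}$ almost surely occurs infinitely often. The upper limit is therefore at least $K/2$ with probability at least $1-3\sqrt\gamma$. Let $\gamma\to0$ and then $K\to\infty$. □

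**Proof (Theorem 3).** Put $\eta_i=\|\mathbf x_i\|^2$. All asymptotic relations below hold almost surely.

*Suppose (C1) fails.* We have $h_k\geqslant\eta_{k+1}/(a+\sum_{i\leqslant k}\eta_i)$. Lemma 2 with $p=1$ gives $\limsup h_k=\infty$, and then $\limsup KL(k)=\infty$ by (2).

From now on assume (C1). Then $\mathbf V_k/k\to\mathbf H\succ0$ and $\eta_{k+1}=o(k)$, so $h_k\asymp\eta_{k+1}/k\to0$. With $\mathbf u_k=r_k\mathbf x_{k+1}$, Lemma 1 gives

$$\Delta_k\asymp\frac{\|\mathbf u_k\|}k,\qquad T(k)\asymp\frac{\|\mathbf u_k\|^2}k,\qquad KL(k)=(1+o(1))T(k)+o(1).\tag{7}$$

*Suppose (C2) fails.* Take $\mathbf z_i=\mathbf x_iy_i$. Then

$$\|\mathbf z_{k+1}-\mathbf u_k\|=\|\mathbf x_{k+1}\mathbf x_{k+1}^\top\mathbf V_k^{-1}\mathbf Z_k\|=o(1)\|\mathbf Z_k\|.$$

Lemma 2 with $p=1$ gives $\limsup\|\mathbf u_k\|/k=\infty$. By (7), $\Delta_k$, $T(k)$ and $KL(k)$ are all unbounded.

*Suppose (C2) holds.* The strong law gives $\mathbf m_k\to\mathbf w_*$, which completes (b). Now take $\mathbf z_i=\mathbf x_i(y_i-\mathbf x_i^\top\mathbf w_*)$. These vectors are integrable and centered, and (C3) is equivalent to $\mathbb E\|\mathbf z_1\|^2<\infty$. We have

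$$\mathbf m_k-\mathbf w_*=\mathbf V_k^{-1}(\mathbf Z_k-a\mathbf w_*),\qquad\|\mathbf u_k-\mathbf z_{k+1}\|=O\Big(\frac{\eta_{k+1}(1+\|\mathbf Z_k\|)}k\Big).\tag{8}$$

If (C3) fails, we use that the error in (8) is $o(1+\|\mathbf Z_k\|)$. Lemma 2 with $p=2$ gives $\limsup\|\mathbf u_k\|/\sqrt k=\infty$, so $T(k)$ and $KL(k)$ are unbounded.

If (C3) holds, then $\|\mathbf z_{k+1}\|=o(\sqrt k)$ and $\mathbb E(1+\|\mathbf Z_k\|)^2\leqslant Ck$ for some $C$. Since $\eta_{k+1}$ is independent of $\mathbf Z_k$,

$$\mathbb E\sum_k\frac{\eta_{k+1}^2\mathbb 1\{\eta_{k+1}\leqslant k\}(1+\|\mathbf Z_k\|)^2}{k^3}\leqslant C\,\mathbb E\sum_{k\geqslant1}\frac{\eta_1^2\mathbb 1\{\eta_1\leqslant k\}}{k^2}\leqslant2C\,\mathbb E\eta_1<\infty.$$

The terms of the series on the left therefore tend to zero, and the indicators eventually equal one. So the error in (8) is $o(\sqrt k)$, and $\|\mathbf u_k\|=o(\sqrt k)$. By (7), $T(k)\to0$ and $KL(k)\to0$. This completes (a) and (c). □

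**Proof (Theorem 4).** *Expansion of $G$.* Fix $\tau'\in(\tau,1/2-2/q)$. Put $\theta_k=\sqrt{(\log\log k)/k}$ and $\ell_k=\mathbf x_{k+1}^\top\mathbf H^{-1}\mathbf x_{k+1}$. The law of the iterated logarithm and (8) show that $\mathbf V_k/k-\mathbf H$ and $\mathbf m_k-\mathbf w_*$ are almost surely $O(\theta_k)$. By the Borel–Cantelli lemma, $\eta_{k+1}=o(k^{2/q})$. Hence

$$kh_k=\ell_k(1+O(\theta_k)),\qquad\sqrt k\,h_k=O(k^{2/q-1/2}),\qquad\frac{\sqrt{\ell_k}\,|r_k|}{\sigma\sqrt2}=\sqrt{Q_{k+1}}+O(k^{2/q}\theta_k).$$

By Lemma 1, for either choice of $G$,

$$kG(k)=\frac{\ell_kr_k^2}{2\sigma^2}(1+O(\theta_k))+O(kh_k^2).$$

It follows that almost surely, for all large $k$,

$$\big|\sqrt{kG(k)}-\sqrt{Q_{k+1}}\big|\leqslant k^{-\tau'}\big(1+\sqrt{Q_{k+1}}\big).\tag{9}$$

*Growth of $\nu$.* By (C3), $Q_{k+1}=o(k)$, so $\nu(\varepsilon)$ is finite. Put $Q^*=\operatorname{ess\,sup}Q$, and fix $u\in(0,Q^*)$ and $\delta\in(0,1)$. The probability that $j$ given terms of the sequence $(Q_i)$ are all at most $u$ decays geometrically in $j$. By the Borel–Cantelli lemma, almost surely every interval $[(1-\delta)t,t]$ with large $t$ contains an integer $k$ with $Q_{k+1}>u$. Taking $t=u/\varepsilon$ gives $\nu(\varepsilon)>(1-\delta)u/\varepsilon$. Also $\nu(\varepsilon)\leqslant Q^*/\varepsilon+1$. Thus $\varepsilon\nu(\varepsilon)\to Q^*$ almost surely.

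*Proof of (4) and (a).* Put $\varepsilon_\pm=\varepsilon(1\pm\varepsilon^\tau)$ and keep $u\in(0,Q^*)$ fixed. For small $\varepsilon$, both numbers $\nu(\varepsilon_\pm)$ exceed $u/\varepsilon+1$. For $k\geqslant u/\varepsilon$ we have $k^{-\tau'}\leqslant(\varepsilon/u)^{\tau'}=o(\varepsilon^\tau)$ and $1\leqslant\sqrt{\varepsilon k/u}$. So (9) shows that for small $\varepsilon$ and all such $k$,

$$Q_{k+1}\leqslant\varepsilon_-k\ \Longrightarrow\ G(k)\leqslant\varepsilon,\qquad Q_{k+1}>\varepsilon_+k\ \Longrightarrow\ G(k)>\varepsilon.$$

Apply the first implication to all $k\geqslant\nu(\varepsilon_-)$ and the second to $k=\nu(\varepsilon_+)-1$. This proves (4), and (a) follows.

*Limit distributions.* Put $\bar F(s)=\mathbb P(Q>s)$ and $\Lambda(s)=\int_s^\infty\bar F(v)\,dv$. For real $t\geqslant1$, independence and the monotonicity of $\bar F$ give

$$\mathbb P(\nu(\varepsilon)\leqslant t)=\prod_{k\geqslant\lfloor t\rfloor}\big(1-\bar F(\varepsilon k)\big),\qquad\Big|\sum_{k\geqslant\lfloor t\rfloor}\bar F(\varepsilon k)-\frac{\Lambda(\varepsilon t)}\varepsilon\Big|\leqslant2\bar F(\varepsilon(t-1)).$$

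Suppose that $\varepsilon t_\varepsilon\to\infty$ and that $\Lambda(\varepsilon_\pm t_\varepsilon)/\varepsilon\to\gamma<\infty$ for both signs. Then the factors of the products for $\varepsilon_\pm$ tend to one uniformly, and both products tend to $e^{-\gamma}$. By (4),

$$\mathbb P(m_G^*(\varepsilon)\leqslant t_\varepsilon)\to e^{-\gamma}.\tag{10}$$

In case (b), $\Lambda(s)\sim cs^{1-\kappa}/(\kappa-1)$. Apply (10) with $t_\varepsilon=t\varepsilon^{-\kappa/(\kappa-1)}$ and $\gamma=ct^{1-\kappa}/(\kappa-1)$.

In case (c), $\mathbf w_*=\mathbf w_0$, and $\sqrt{2Q}$ is a product of independent $\chi_n$ and $\chi_1$ variables. Its density at $u>0$ is

$$b_n\sqrt{\frac2\pi}\int_0^\infty v^{n-2}e^{-(v^2+u^2/v^2)/2}\,dv=\frac{b_nu^{(n-1)/2}}{\sqrt{2\pi}}\int_{-\infty}^{\infty}e^{(n-1)z/2-u\cosh z}\,dz,$$

where we substituted $v=\sqrt u\,e^{z/2}$. By Laplace's method, the density is asymptotic to $b_nu^{n/2-1}e^{-u}$ as $u\to\infty$. Integrating, we find that $\mathbb P(\sqrt{2Q}>u)$ has the same asymptotics. Therefore

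$$\Lambda(u^2/2)=\int_u^\infty v\,\mathbb P(\sqrt{2Q}>v)\,dv\sim b_nu^{n/2}e^{-u}.$$

Take $u_\varepsilon=\log\frac1\varepsilon+\frac n2\log\log\frac1\varepsilon+\log b_n+t$ and $t_\varepsilon=u_\varepsilon^2/(2\varepsilon)$. Then $\sqrt{2\varepsilon_\pm t_\varepsilon}=u_\varepsilon+o(1)$, so $\Lambda(\varepsilon_\pm t_\varepsilon)/\varepsilon\to e^{-t}$. Now (10) gives (c). □
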